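# A converse to the limit theorems for smooth change point estimation

Claude

*Autonomous unpublished manuscript*

**Abstract** The least squares estimator of a change point of shape $(x-\theta)_+^q$ is known to have a normal limit or a limit given by fractional Brownian motion. We prove a converse. Consider an identifiable random design regression model with one real parameter $\theta$, a jointly continuous regression function that is monotone in $\theta$, and i.i.d. errors of finite variance independent of the design. No differentiability, power law or shift structure is assumed. Outside a $\sigma$-porous set of parameters the following holds. If either the drop in the residual sum of squares or the scaled $L_2$ error of the fit has any limit law, then both have, and the limits come from a fractional Brownian motion with index $H\in[1/2,1]$. Outside the same set, the estimator is asymptotically normal at some rate if and only if the model is asymptotically linear at that rate. For a change point of known monotone shape, under mild conditions, no exceptional set is needed. For concave shapes, the limits with $H<1$ occur exactly when the shape is regularly varying with index $H-1/2$.

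**Keywords** Regression · Change points · Least squares · Domain of attraction · Fractional Brownian motion · Uniformly distributed measures

## 1 Introduction

One family of limit laws keeps appearing when a cusp or a gradual change is located. Examples are found in Prakasa Rao (1968), Ibragimov and Has'minskii (1981, Chap. 6), Hušková (1999, 2001), Kordzakhia et al. (2018) and the survey by Dachian et al. (2018). Döring and Jensen (2015) treated the regression function $(x-\theta)_+^q$ with random design and unknown $q$. For $0<q<1/2$ their change point estimator converges to the maximizer of a fractional Brownian motion with drift. For $q\ge1/2$ it is asymptotically normal, even at $q=1/2$, where the Fisher information is infinite.

These results start from a power singularity, so they leave open whether other models have other limit laws. We show that for a large class of models, and for two natural statistics, essentially no other limits occur.

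Let $(X_i,Y_i)$, $1\le i\le n$, be i.i.d. observations with $X_i\in[0,1]$ and

$$Y_i=f_\theta(X_i)+\epsilon_i,\qquad \theta\in[0,1].$$

The errors are independent of the design, have mean zero and, after rescaling, variance one. The family $(f_\theta)$ is known. Throughout we assume:

$$(\theta,x)\mapsto f_\theta(x)\text{ is continuous on }[0,1]^2\text{ and nonincreasing in }\theta, \tag{1}$$

$$\rho(s,t):=\big(E(f_s(X_1)-f_t(X_1))^2\big)^{1/2}>0\quad\text{for }s\ne t. \tag{2}$$

This allows gradual changes of arbitrary monotone shape, and the shape may vary with the location. Let $\hat\theta_n$ be a measurable minimizer of $Q_n(t):=\sum_{i=1}^n(Y_i-f_t(X_i))^2$. With $\theta$ the true parameter, put

$$\Lambda_n:=Q_n(\theta)-Q_n(\hat\theta_n),\qquad D_n:=\sqrt n\,\rho(\hat\theta_n,\theta).$$

For normal errors $\Lambda_n$ is the likelihood ratio statistic, and $D_n$ is the estimation error in the distance of the model. Neither depends on the parametrization or on a choice of rate.

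For $H\in[1/2,1]$ let $W_H$ be a standard two-sided fractional Brownian motion. Let $\tau_H$ be the maximizer and $M_H$ the maximum of

$$W_H(u)-|u|^{2H}/2,\qquad u\in\mathbb R.$$

Thus $\tau_1$ is standard normal and $2M_1\sim\chi_1^2$. The change point limits of Döring and Jensen (2015) are multiples of $\tau_H$ with $H=\min\{q+1/2,1\}$. We say that $\theta$ *has index* $H$ if, with $T(s):=\operatorname{sgn}(s-\theta)\rho(s,\theta)^{1/H}$,

$$\rho(s,t)^{1/H}=|T(s)-T(t)|+o(|T(s)|+|T(t)|)\quad\text{as }s,t\to\theta. \tag{3}$$

Our main result, Theorem 4, concerns all $\theta\in(0,1)$ outside a set that is $\sigma$-porous for $\rho$. There $\Lambda_n$ has a limit law if and only if $D_n$ has one, and if and only if $\theta$ has an index $H\in[1/2,1]$. The limits are then $2M_H$ and $|\tau_H|^H$. Theorem 5 characterizes asymptotic normality of $\hat\theta_n$ under an arbitrary norming, outside the same set. Theorems 6 and 7 give the domains of attraction for change point models $f_\theta(x)=\psi(x-\theta)$.

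The closest earlier results concern convergence of the whole likelihood process. Limits of localized experiments are shift invariant at almost every parameter (Le Cam 1986) and scale invariant (Strasser 1985). In the Gaussian case these two properties lead to fractional Brownian motion, compare Pflug (1982). For a delay equation with a shift parameter, Gushchin and Küchler (2011) found a necessary and sufficient condition for the likelihood process to converge, and their limits also have $H\in[1/2,1]$.

We assume only that a single real statistic converges. Convergence of the process, its local parametrization and both invariances are conclusions. Such a conclusion cannot be drawn in arbitrary models: Fan et al. (2000) show that a chi-square limit of the likelihood ratio does not in general imply asymptotic normality.

The proof follows the plan of the density theorems of Marstrand (1964) and Preiss (1987). We magnify the model at $\theta$ and construct, on the resulting curve in Hilbert space, a measure that gives equal mass to all balls of equal radius. See Kirchheim and Preiss (2002) for such measures in Euclidean space. Our measure comes from the maximized likelihood of Shtarkov (1987), whose Gaussian version is studied by Mourtada (2023). A periodicity argument then identifies the curve.

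Section 2 gives the rate of convergence and introduces the limit experiments. Section 3 proves that they are rigid. The main theorems follow in Sect. 4 and are applied to smooth change points in Sect. 5. Section 6 concludes. The lemmas are proved in the appendix.

## 2 Rate of convergence and limit experiments

We write $\rightsquigarrow$ for convergence in distribution, $\Phi$ for the standard normal distribution function and $C$ for generic constants. By (1), any two increments of $\theta\mapsto f_\theta$ have a nonnegative inner product in $L_2$. In particular

$$\rho(s,t)^2+\rho(t,u)^2\le\rho(s,u)^2,\qquad s\le t\le u. \tag{4}$$

**Theorem 1** *Under* (1) *and* (2) *there is a constant $C$ such that $P_\theta(D_n>u)\le C/u$ for all $\theta$, $n$ and $u\ge1$.*

*Proof* By (4), an interval $[a,b]$ can be cut into at most $1+\rho(a,b)^2/\eta^2$ pieces whose endpoints have distance at most $\eta$. By monotonicity, this number also bounds the $L_2$ bracketing number of the class $\{\epsilon(f_t-f_a)(X):a\le t\le b\}$. Its envelope has norm $\rho(a,b)$. Corollary 19.35 of Van der Vaart (1998) yields

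$$E\sup_{a\le t\le b}\Big|\sum_{i=1}^n\epsilon_i(f_t-f_a)(X_i)\Big|\le C\sqrt n\,\rho(a,b). \tag{5}$$

Let $\Delta_t:=f_t-f_\theta$. Suppose that $\hat\theta_n>\theta$ and $u<D_n\le2u$, and let $a>\theta$ satisfy $\sqrt n\rho(a,\theta)=u$. Then

$$\sum\Delta_a(X_i)^2\le\sum\Delta_{\hat\theta_n}(X_i)^2\le2\sum\epsilon_i\Delta_{\hat\theta_n}(X_i).$$

The left side has mean $u^2$ and variance at most $Cu^2$, so it is below $u^2/2$ with probability at most $C/u^2$. By (5), the probability that $D_n\le 2u$ and the right side is at least $u^2/2$ is at most $C/u$. The case $\hat\theta_n<\theta$ is symmetric. Sum over $u,2u,4u,\dots$ □

A *curve* is a continuous injective map $\gamma$ from $\mathbb R$ into a Hilbert space such that $\gamma(0)=0$, $\|\gamma(t)\|\to\infty$ as $|t|\to\infty$, and

$$\langle\gamma(t)-\gamma(s),\gamma(t')-\gamma(s')\rangle\ge0\quad\text{for }s\le t,\ s'\le t'.$$

Its distance $d(s,t):=\|\gamma(s)-\gamma(t)\|$ satisfies (4). Hence $d(x,\cdot)$ increases strictly on both sides of $x$, and the closed balls $B(x,r)$ are compact intervals. Moreover,

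$$\text{an $r$-separated subset of }B(x,R)\text{ has at most }1+4R^2/r^2\text{ points.} \tag{6}$$

We call the curve *fractional with index $H$* if $d(s,t)=|g(s)-g(t)|^H$ for an increasing homeomorphism $g$ of $\mathbb R$.

Fix $\theta\in(0,1)$. We use the local coordinate $t_n(s):=\operatorname{sgn}(s-\theta)\sqrt n\rho(s,\theta)$, with inverse $\vartheta_n$, and put $d_n(s,t):=\sqrt n\rho(\vartheta_n(s),\vartheta_n(t))$. From (4) and the triangle inequality,

$$|s-t|^2/2\le d_n(s,t)^2\le|s-t|(|s|+|t|). \tag{7}$$

By the Arzelà–Ascoli theorem, every subsequence of $(d_n)$ has a further subsequence that converges locally uniformly to some $d$. The kernel $(s^2+t^2-d(s,t)^2)/2$ is a limit of Gram kernels, so $d$ is the distance of a curve. We call this curve a *tangent* at $\theta$. It satisfies $d(0,t)=|t|$. Condition (3) says exactly that every tangent at $\theta$ is fractional with index $H$, in which case one can take $g(t)=\operatorname{sgn}(t)|t|^{1/H}$.

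Given a curve, let $G$ be the continuous centered Gaussian process with covariance $\langle\gamma(s),\gamma(t)\rangle$. For $x\in\mathbb R$ and $\sigma>0$ let $P_{x,\sigma}$ be the law on $C(\mathbb R)$ of

$$\ell(t):=\frac{G(t)}\sigma-\frac{d(x,t)^2-d(x,0)^2}{2\sigma^2}.$$

This is the log-likelihood when $\gamma(x)$ is observed in white noise of level $\sigma$. Put $\tau:=\operatorname{argmax}\ell$ and $M(x):=\max\ell-\ell(x)$. The pair $(\gamma,\sigma)$ defines the same experiment as $(\gamma/\sigma,1)$.

**Lemma 1** *The following holds for every curve, with an absolute constant $C$.*

(i) *Let $S_x(r):=\sup_{t\in B(x,r)}|G(t)-G(x)|$. For $a\ge0$,*

$$Ee^{aS_x(r)/r}\le e^{Ca+a^2/2},\qquad E\sup_t\frac{|G(t)-G(x)|}{(1+d(x,t))^{3/2}}\le C.$$

(ii) *Under $P_{x,\sigma}$ the maximizer $\tau$ exists and is unique a.s., and its law charges every open interval. The laws of $d(x,\tau)/\sigma$ are tight, uniformly in $x$ and $\sigma$.*

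(iii) *We have $dP_{y,\sigma}/dP_{x,\sigma}=e^{\ell(y)-\ell(x)}$. For every event $A$ with $0<P_{x,\sigma}(A)<1$,*

$$|\Phi^{-1}(P_{x,\sigma}(A))-\Phi^{-1}(P_{y,\sigma}(A))|\le d(x,y)/\sigma. \tag{8}$$

The next lemma shows that moving the true parameter changes $x$, while changing the sample size changes $\sigma$.

**Lemma 2** *Let $d_{n_j}\to d$, $x_j\to x$ and $m_j/n_j\to\sigma^{-2}$. For the sample sizes $m_j$ and the true parameters $\theta_j:=\vartheta_{n_j}(x_j)$,*

$$\big(t_{n_j}(\hat\theta_{m_j}),\Lambda_{m_j},D_{m_j}\big)\rightsquigarrow\big(\tau,2M(x),d(x,\tau)/\sigma\big),$$

*where the limit is taken under $P_{x,\sigma}$.*

## 3 Rigidity of the limit experiment

We call $M(x)$, or $d(x,\tau)/\sigma$, *pivotal* if its law under $P_{x,\sigma}$ depends neither on $x$ nor on $\sigma$. On a fractional curve both are pivotal, by stationarity of increments and self-similarity. We now prove the converse.

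By Lemma 1(iii), the measure $d\nu_\sigma:=e^{M(x)}dP_{x,\sigma}$ does not depend on $x$. Define a measure on $\mathbb R$ by

$$\mu_\sigma(A):=\nu_\sigma(\tau\in A).$$

It is locally finite by Lemma 1(i). The law of $M(x)$ determines the mass of balls much larger than $\sigma$. The law of $d(x,\tau)/\sigma$ determines the mass of balls much smaller than $\sigma$.

**Lemma 3** *Consider one of the following two cases.*

(a) *$M(x)$ is pivotal, $V(R):=E\big(e^{M(x)}\mathbb 1\{2M(x)\le R^2\}\big)$, and $\sigma\to0$.*

(b) *$d(x,\tau)/\sigma$ is pivotal, $V(R):=P(d(x,\tau)/\sigma\le R)$, and $\sigma\to\infty$.*

*For every $r>0$ and $\eta\in(0,1)$ we have eventually, for all $x$,*

$$0<(1-\eta)V\big((1-\eta)r/\sigma\big)\le\mu_\sigma(B(x,r))\le(1+\eta)V\big((1+\eta)r/\sigma\big). \tag{9}$$

**Theorem 2** *If $M(x)$ or $d(x,\tau)/\sigma$ is pivotal on a curve, then the curve is fractional. Its index $H$ lies in $[1/2,1]$ and is determined by the pivotal law.*

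*Proof* Limits in $\sigma$ are taken in the direction given in Lemma 3.

*Step 1: a uniformly distributed measure.* Let $0<r<R$, and cover $B(0,2R)$ by finitely many balls of radius $r/2$. By (9) with $\eta=1/2$, the ratio $V(R/\sigma)/V(r/\sigma)$ is eventually bounded. By Helly's theorem, every sequence of values of $\sigma$ therefore has a subsequence along which

$$V(r/\sigma)/V(1/\sigma)\to h(r)\in(0,\infty)\ \text{ for all }r>0,\qquad \mu_\sigma/V(1/\sigma)\to\mu\ \text{ vaguely}.$$

Here $h$ is nondecreasing, $h(1)=1$, and $\mu$ is locally finite. At every continuity point $r$ of $h$, (9) gives

$$\mu(B(x,r))=h(r)\quad\text{for all }x. \tag{10}$$

Letting $r\to0$ shows that all points have the same mass, which must be zero. Thus $r\mapsto\mu(B(x,r))$ is continuous. It follows that $h$ is continuous, $h(0+)=0$, and (10) holds for all $r$.

Since $h>0$, the measure $\mu$ has full support and gives infinite mass to both half-lines. Hence $h$ is strictly increasing. After reparametrizing the curve we may assume that $\mu$ is Lebesgue measure.

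*Step 2: shift invariance.* Let $\varphi_r(x)$ be the right endpoint of $B(x,r)$. The map $\varphi_r$ is an increasing bijection of $\mathbb R$, hence continuous, and its inverse gives the left endpoint. Applying (10) at the center $\varphi_r(x)$, we get

$$\varphi_r(\varphi_r(x))=x+h(r).$$

A map commutes with its square. Therefore $a_r(x):=\varphi_r(x)-x$ has period $h(r)$, and

$$a_r(x)+a_r(\varphi_r(x))=h(r). \tag{11}$$

Take $r'>r$ with $h(r')/h(r)$ irrational. For all $x$ and all integers $k$,

$$a_r(x+kh(r'))\le a_{r'}(x+kh(r'))=a_{r'}(x).$$

The points $x+kh(r')$ are dense modulo $h(r)$. With (11) for $r'$ this gives

$$\max a_r\le\min a_{r'}\le h(r')/2.$$

Let $r'\downarrow r$. Then $a_r\le h(r)/2$, and (11) forces $a_r\equiv h(r)/2$. In other words,

$$h(d(s,t))=2|s-t|. \tag{12}$$

*Step 3: scale invariance.* Let $k(r,r')$ be the largest $k$ for which the $k$th iterate $\varphi_{r'}^k(0)$ lies in $B(0,r)$. This number depends only on the curve. By (12) it equals $\lfloor h(r)/h(r')\rfloor$, so

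$$h(r)=\lim_{r'\to0}k(r,r')/k(1,r').$$

Thus $h$ does not depend on the subsequence in Step 1, and $V(r/\sigma)/V(1/\sigma)\to h(r)$ holds as a full limit. This implies $h(rr')=h(r)h(r')$. Hence $h(r)=r^{1/H}$, where $H>0$ is determined by $V$. By (12) the curve is fractional. The triangle inequality gives $H\le1$, and (4) gives $H\ge1/2$. □

In the normal case nothing needs to be assumed about how the scale depends on $\sigma$.

**Theorem 3** *Suppose that on a curve $g(\tau)\sim N(g(x),c(\sigma)^2)$ under $P_{x,\sigma}$ for all $x$ and $\sigma$, where $g$ is an increasing homeomorphism of $\mathbb R$ and $c(\sigma)>0$. Then $d(s,t)=|g(s)-g(t)|/c(1)$.*

*Proof* We use $g-g(0)$ as the parameter. Inequality (8) for $A=\{\tau\le0\}$ gives

$$d(x,y)\ge\kappa|x-y|,\qquad\kappa:=\sup_\sigma\sigma/c(\sigma).$$

In particular $\kappa<\infty$. By Lemma 1(ii) there is a $K$ with $P_{x,\sigma}(d(x,\tau)>K\sigma)<1-\Phi(1)$ for all $x$ and $\sigma$. Since $P_{x,\sigma}(\tau\ge x+c(\sigma))=1-\Phi(1)$, we get $d(x,x+c(\sigma))\le K\sigma$. Consequently

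$$d(x,y)\le\lceil|x-y|/c(\sigma)\rceil K\sigma\le K\kappa|x-y|+K\sigma.$$

Letting $\sigma\to0$ shows that $\gamma$ is Lipschitz. A Lipschitz curve in a Hilbert space is differentiable almost everywhere and is the integral of its derivative.

Let $x$ be a point of differentiability and $a:=\|\gamma'(x)\|\ge\kappa$. As $\sigma\to0$, the process $\ell(x+\sigma u)-\ell(x)$ converges weakly on compact sets to $au\xi-a^2u^2/2$, with $\xi$ standard normal. Tightness follows from the Lipschitz bound. The maximizers are tight by Lemma 1(ii), so $a(\tau-x)/\sigma\rightsquigarrow\xi$.

Thus $a=\lim_{\sigma\to0}\sigma/c(\sigma)\le\kappa$. Integration gives $d(x,y)\le\kappa|x-y|$. The curve is therefore a line of speed $\kappa$, and on such a line $c(\sigma)=\sigma/\kappa$. □

## 4 Convergence in distribution

A set $A\subset[0,1]$ is *porous at* $\theta$ if $\limsup_{s\to\theta}\rho(s,A)/\rho(s,\theta)>0$. It is *porous* if it is porous at each of its points. A countable union of porous sets is called *$\sigma$-porous*, see Zajíček (1987/88).

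Such a set is of first category. By the Lebesgue density theorem it is also null for every measure that is doubling for $\rho$. For instance, it is a Lebesgue null set if $\rho(s,t)$ lies between two positive multiples of a power of $|s-t|$.

**Lemma 4** *There is a $\sigma$-porous set $\mathcal E$ with the following property. Let $\theta\in(0,1)\setminus\mathcal E$, and suppose that one of the statements*

$$\Lambda_n\rightsquigarrow F,\qquad D_n\rightsquigarrow F,\qquad(\hat\theta_n-\theta)/c_n\rightsquigarrow N(0,1)$$

*holds at $\theta$, for some law $F$ or some $c_n>0$. Let $n_j\to\infty$ and $x\in\mathbb R$. Then there are $x_j\to x$ such that the same statement holds along the true parameters $\theta_j=\vartheta_{n_j}(x_j)$ and any sample sizes $m_j\ge\sqrt{n_j}$. In the third statement the centering is $\theta_j$ and the norming constants may change. For $x=0$ one can take $x_j=0$.*

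We can now state the main result.

**Theorem 4** *Assume* (1) *and* (2), *and let $\theta\in(0,1)$ lie outside the $\sigma$-porous set $\mathcal E$. The following are equivalent.*

(i) *$\Lambda_n$ converges in distribution.*

(ii) *$D_n$ converges in distribution.*

(iii) *$\theta$ has an index $H\in[1/2,1]$.*

*In that case*

$$\big(n^{1/(2H)}T(\hat\theta_n),\ \Lambda_n,\ D_n\big)\rightsquigarrow\big(\tau_H,\ 2M_H,\ |\tau_H|^H\big), \tag{13}$$

*and each of the limit laws in* (i) *and* (ii) *determines $H$.*

*Proof* Suppose that (i) or (ii) holds with limit $F$. Take a tangent, obtained along $n_j$, and fix $x$ and $\sigma$. Apply Lemmas 2 and 4 with $m_j=\lceil n_j/\sigma^2\rceil$. They show that $2M(x)$, respectively $d(x,\tau)/\sigma$, has law $F$ under $P_{x,\sigma}$. By Theorem 2 the tangent is fractional, with an index that depends only on $F$. As this holds for every tangent, (iii) follows.

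Under (iii) the whole sequence $d_n$ converges to $|g(s)-g(t)|^H$ with $g(t)=\operatorname{sgn}(t)|t|^{1/H}$. Since $g(t_n(\hat\theta_n))=n^{1/(2H)}T(\hat\theta_n)$, Lemma 2 with $x=0$ and $\sigma=1$ gives (13). □

Some exceptional set is necessary. Let $f_t=(1/2-t)_+e_1-(t-1/2)_+e_2$, where $e_1,e_2\ge0$ are continuous, have norm one and have disjoint supports. The point $\theta=1/2$ has no index. Yet $\Lambda_n\rightsquigarrow\max\{0,\xi_1,\xi_2\}^2$ there, with independent standard normal $\xi_1,\xi_2$.

On the other hand, Lemma 4 is not needed if the limit in (i) or (ii) is the same along all true parameters $\theta_n$ with $\sqrt n\rho(\theta_n,\theta)$ bounded. Then (iii) holds whether or not $\theta\in\mathcal E$.

**Theorem 5** *Assume* (1) *and* (2). *Let $\theta\in(0,1)\setminus\mathcal E$ and $0<c_n\to0$. Then $(\hat\theta_n-\theta)/c_n\rightsquigarrow N(0,1)$ if and only if*

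$$\sqrt n\,\rho(\theta+c_ns,\theta+c_nt)\to|s-t|\quad\text{for all }s,t\in\mathbb R. \tag{14}$$

*Proof* By monotonicity and (7), condition (14) is equivalent to

$$d_n(s,t)\to|s-t|\quad\text{and}\quad(\vartheta_n(t)-\theta)/c_n\to t\quad\text{for all }s,t. \tag{15}$$

Sufficiency therefore follows from Lemma 2.

For necessity, take a tangent along $n_j$. By Lemma 1(ii) the function $g_{x,\sigma}(t):=\Phi^{-1}(P_{x,\sigma}(\tau\le t))$ is finite, strictly increasing and unbounded in both directions. Let $\theta_j=\theta_j(x)$ be given by Lemma 4, and let $c_j(x,\sigma)$ be the norming constants for the sample sizes $\lceil n_j/\sigma^2\rceil$. We take $c_j(0,1)=c_{n_j}$. By Lemma 2, at every continuity point $t$ of $g_{x,\sigma}$,

$$\frac{\vartheta_{n_j}(t)-\theta_j(x)}{c_j(x,\sigma)}\to g_{x,\sigma}(t). \tag{16}$$

Put $g:=g_{0,1}$, and compare (16) for $(x,\sigma)$ and for $(0,1)$ at two common continuity points. We find that $c_j(x,\sigma)/c_{n_j}$ has a limit $c(x,\sigma)\in(0,\infty)$ and that $(\theta_j(x)-\theta)/c_{n_j}$ has a finite limit $b(x)$. Hence

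$$g_{x,\sigma}=(g-b(x))/c(x,\sigma),\qquad g(x-)\le b(x)\le g(x).$$

By (8), $|g_{x,\sigma}-g_{y,\sigma}|\le d(x,y)/\sigma$. Since $g$ is unbounded, $c(x,\sigma)$ does not depend on $x$. The same inequality then shows that $b$ is continuous. As $b=g$ at the continuity points of $g$, we conclude that $g=b$ is a homeomorphism with $g(0)=0$.

Theorem 3 applies with $c(1)=1$ and gives $d(s,t)=|g(s)-g(t)|$. From $d(0,t)=|t|$ we get $g(t)=t$. Thus (15) holds along $n_j$. Every subsequence contains such a sequence, which proves (15). □

For normal errors, (14) gives local asymptotic normality at the rate $c_n$. Outside $\mathcal E$, asymptotic normality of the estimator alone therefore implies local asymptotic normality of the model.

## 5 Smooth change points

Now let $f_t(x)=\psi(x-t)$. We fix any $\theta\in(0,1)$, put $b:=1-\theta$, and assume:

$$\psi\text{ is continuous and nondecreasing on }[-1,1],\text{ and vanishes exactly on }[-1,0], \tag{17}$$

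$$X_1\text{ has a continuous positive density }p\text{ on }[0,1],\text{ and }\psi\text{ is Lipschitz near }b. \tag{18}$$

Then (1) and (2) hold. The Lipschitz condition excludes a second singularity at the edge of the design. Define

$$v(t):=\rho(\theta,\theta+t)^2,\qquad nv(\delta_n)=1.$$

Let $\mathcal W$ be the set of locally uniform limits of $u\mapsto v(\delta|u|)/v(\delta)$ along sequences $\delta\to0$.

**Lemma 5** *Under* (17) *and* (18) *the following holds.*

(i) *$\rho(s,t)^2/v(|s-t|)\to1$ as $s,t\to\theta$ with $s\ne t$.*

(ii) *Every sequence $\delta\to0$ has a subsequence that defines an element $w\in\mathcal W$. On $[0,\infty)$ each such $w$ is superadditive and $\sqrt w$ is subadditive. For $a>0$ the function $w_a:=w(a\,\cdot)/w(a)$ belongs to $\mathcal W$.*

(iii) *For each $w\in\mathcal W$ there is a tangent, along some $n_j$, that can be parametrized so that $d(u,u')^2=w(u-u')$. In this parametrization, if $m_j/n_j\to\sigma^{-2}$, then $(\hat\theta_{m_j}-\theta)/\delta_{n_j}$ converges in distribution to $\tau$ under $P_{0,\sigma}$.*

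On such a curve the law of $(\tau-x,M(x))$ under $P_{x,\sigma}$ does not depend on $x$, and $\tau-x$ is symmetric. We also need to compare the tails of $\tau$ at different noise levels.

**Lemma 6** *On the curve of Lemma* 5(iii) *put $J_\sigma(t):=-\sigma^2\ln P_{0,\sigma}(\tau\ge t)$. For all $\sigma,\sigma'>0$ and $\eta\in(0,1)$,*

$$J_{\sigma'}((1-\eta)t)\le(1+\eta)J_\sigma(t)\quad\text{for all large }t.$$

**Theorem 6** *Under* (17) *and* (18) *the following are equivalent.*

(i) *$\Lambda_n$ converges in distribution.*

(ii) *$D_n$ converges in distribution.*

(iii) *$(\hat\theta_n-\theta)/\delta_n$ converges in distribution.*

(iv) *$v$ is regularly varying at zero.*

*In that case the index of $v$ is $2H\in[1,2]$, and $((\hat\theta_n-\theta)/\delta_n,\Lambda_n)\rightsquigarrow(\tau_H,2M_H)$.*

*Moreover, there are $a_n>0$ and $b_n\in\mathbb R$ with $a_n(\hat\theta_n-b_n)\rightsquigarrow N(0,1)$ if and only if $v$ is regularly varying with index $2$.*

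*Proof* Statement (iv) means that $\mathcal W=\{|u|^{2H}\}$ for some $H$. By Lemmas 2 and 5 it implies $H\in[1/2,1]$, statements (i)–(iii) and the asserted limit.

Assume (i) or (ii), and let $w\in\mathcal W$. By Lemma 2 with $x_j=0$, the law of the corresponding statistic under $P_{0,\sigma}$ does not depend on $\sigma$. By shift invariance the statistic is pivotal. Theorem 2 gives $w(u-u')=|g(u)-g(u')|^{2H}$, with the same $H$ for all $w$. The increments of $g$ are then shift invariant, so $g$ is affine and $w(u)=|u|^{2H}$.

Assume (iii), with limit variable $\tau^*$, and put $J(t):=-\ln P(\tau^*\ge t)$. Let $w\in\mathcal W$, $a>1$ and $\sigma^2=w(a)$. Lemma 5(iii) for $w$ gives $J_1=J$. The same lemma for $w_a$ shows that $\tau/a$ has the law of $\tau^*$ under $P_{0,\sigma}$, that is, $J_\sigma(t)=w(a)J(t/a)$. By Lemma 6, for large $t$,

$$w(a)J\big((1-\eta)t/a\big)\le(1+\eta)J(t),\qquad J((1-\eta)t)\le(1+\eta)w(a)J(t/a).$$

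Iterate these inequalities along geometric sequences, use the monotonicity of $J$, and let $\eta\to0$. This gives

$$\lim_{t\to\infty}\frac{\ln J(t)}{\ln t}=\frac{\ln w(a)}{\ln a}.$$

The left side depends neither on $a$ nor on $w$. Calling it $2H$, we have $w(a)=a^{2H}$ for $a>1$. The case $a<1$ follows from $w_a(1/a)=1/w(a)$. This proves (iv).

Finally, suppose that $a_n(\hat\theta_n-b_n)\rightsquigarrow N(0,1)$, and let $w\in\mathcal W$. By Lemma 5(iii), Lemma 1(ii) and the convergence of types theorem, $\tau$ is normal under each $P_{0,\sigma}$. Symmetry and shift invariance give $\tau\sim N(x,c(\sigma)^2)$ under $P_{x,\sigma}$. Theorem 3 yields $w(u)=u^2$. The converse is the case $H=1$ above. □

For concave shapes the criterion can be read from $\psi$ itself. The next lemma shows that, among concave shapes, only a power function produces a power distance.

**Lemma 7** *Let $0\le q<1/2$. Let $\phi$ vanish on $(-\infty,0]$ and be nonnegative, nondecreasing and concave on $(0,\infty)$, with $\phi(y)=o(y)$ at infinity. If for some $c>0$*

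$$\int(\phi(y)-\phi(y-u))^2\,dy=c\,u^{2q+1}\quad\text{for all }u>0,$$

*then $\phi(y)$ is a positive multiple of $y^q$ on $(0,\infty)$.*

**Theorem 7** *Assume* (17) *and* (18), *and let $\psi$ be concave on $[0,1]$.*

(i) *Let $0\le q<1/2$. The statements of Theorem* 6 *hold with $H=q+1/2$ if and only if $\psi$ is regularly varying at zero with index $q$. Then, with $y_+^0:=\mathbb 1\{y>0\}$,*

$$v(t)\sim p(\theta)\,t\,\psi(t)^2\int\big(y_+^q-(y-1)_+^q\big)^2dy.$$

(ii) *They hold with $H=1$ if and only if $\int_t^1\psi'(y)^2dy$ is slowly varying as $t\to0$. Then*

$$v(t)\sim t^2I(t),\qquad I(t):=\int_t^b\psi'(y)^2p(\theta+y)\,dy.$$

*Proof* We use Potter's bounds and Karamata's theorem, see Bingham et al. (1987, Sect. 1.5). Concavity gives

$$t\psi(t)^2\le3\int_0^t\psi(y)^2dy\le Cv(t). \tag{19}$$

(i) Put $\lambda:=\psi$ for the "if" part and $\lambda(t):=(v(t)/t)^{1/2}$ for the "only if" part. In both cases $\lambda$ is continuous and positive on $(0,b]$, regularly varying with index $q$, and $\psi\le C\lambda$.

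Let $\psi_\delta(y):=\psi(\delta y)/\lambda(\delta)$ and $q<q'<1/2$. Potter's bounds give $\psi_\delta(y)\le Cy^{q'}$ for $1\le y\le b/\delta$. By concavity, $\psi_\delta(y)-\psi_\delta(y-u)\le u\psi_\delta(y)/y$ for $y\ge u$. Every sequence $\delta\to0$ has a subsequence along which $\psi_\delta$ converges pointwise to some $\phi$. By dominated convergence,

$$\frac{v(\delta u)}{\delta\lambda(\delta)^2}=\int_0^{b/\delta}(\psi_\delta(y)-\psi_\delta(y-u))^2p(\theta+\delta y)\,dy\to p(\theta)\int(\phi(y)-\phi(y-u))^2dy.$$

In the "if" part $\phi(y)=y_+^q$, which gives the formula for $v$. In the "only if" part the left side tends to $u^{2q+1}$. By Lemma 7 every limit $\phi$ is then a positive multiple of $y_+^q$. Hence $\psi(\delta y)/\psi(\delta)\to y^q$.

(ii) The functions $I(t)$ and $\int_t^1\psi'^2$ either both have finite positive limits or have a ratio tending to $p(\theta)$. So one is slowly varying exactly when the other is.

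The difference $\psi(y)-\psi(y-t)$ is at most $\psi(t)$, and for $y>t$ it lies between $t\psi'(y)$ and $t\psi'(y-t)$. Splitting the integral at $2t$ for the upper bound, we get

$$t^2I(t)\le v(t)\le Ct\psi(t)^2+(1+o(1))t^2I(t). \tag{20}$$

Let $I$ be slowly varying. Then $t\psi'(t)^2\le C(I(t/2)-I(t))=o(I(t))$. Karamata's theorem gives $\psi(t)^2=o(tI(t))$, and (20) yields $v(t)\sim t^2I(t)$.

Conversely, let $v$ have index $2$. By the parallelogram law and Lemma 5(i), the function $f_\theta-2f_{\theta+t}+f_{\theta+2t}$ has squared norm $(4+o(1))v(t)-v(2t)=o(v(t))$. On $[\theta,\theta+t]$ it equals $\psi(x-\theta)$. The first inequality in (19) now gives $t\psi(t)^2=o(v(t))$. By (20), $I(t)\sim v(t)/t^2$, which is slowly varying. □

*Examples.* For $\psi(y)=y^{1/2}$ we obtain $\delta_n^2\sim8/(p(\theta)n\ln n)$, in agreement with Döring and Jensen (2015). The limit is normal because the truncated Fisher information, though unbounded, varies slowly.

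Next let $\psi(y)=y^q\exp(a\sin\ln y)$ with $0<q\le1/2$. For small $a>0$ this function is increasing and concave, and its ratio to $y^q$ is uniformly close to one. For $q=1/2$ the estimator is still asymptotically normal at the rate $\sqrt{n\ln n}$. For $q<1/2$ none of $\Lambda_n$, $D_n$ and $(\hat\theta_n-\theta)/\delta_n$ has a limit law.

Finally, $\psi(y)=1/(2-\ln y)$ is concave and slowly varying. Here $H=1/2$, and $p(\theta)n(\ln n)^{-2}(\hat\theta_n-\theta)\rightsquigarrow\tau_{1/2}$. Thus every $H\in[1/2,1]$ occurs.

## 6 Conclusions

For continuous regression models that are monotone in one parameter, the laws found for power-shaped changes, together with the Brownian endpoint $H=1/2$, form a complete list. Outside a $\sigma$-porous set, $\Lambda_n$ and $D_n$ converge to a member of this list or do not converge. Applied to a fractional curve, Theorem 3 also shows that $\tau_H$ is not normal for $H<1$, as the simulations of Döring and Jensen (2015) suggested.

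Several questions remain open. We have not treated nuisance parameters, such as an unknown exponent, or families that are not monotone. We give no explicit density for $\tau_H$. Theorem 6 allows an arbitrary norming for normal limits but uses the norming $\delta_n$ otherwise. We have not excluded that another norming gives a non-normal limit of $\hat\theta_n$ when $v$ is not regularly varying.

## Appendix

*Proof of Lemma 1* (i) By (6) and Dudley's entropy bound, $G$ has a continuous version and $ES_x(r)\le Cr$. Gaussian concentration gives the exponential moment. The second expectation is at most $C\sum_{k\ge0}2^{-3k/2}ES_x(2^k)\le C$.

(iii) Weighting by $e^{\ell(y)-\ell(x)}$ adds $\langle\gamma(t),\gamma(y)-\gamma(x)\rangle/\sigma^2$ to the mean of $\ell(t)$ and leaves the covariance unchanged. This turns $P_{x,\sigma}$ into $P_{y,\sigma}$. The log-likelihood ratio is normal with variance $d(x,y)^2/\sigma^2$, so (8) follows from the Neyman–Pearson lemma.

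(ii) By scaling let $\sigma=1$. Let $R$ be the weighted supremum in (i). Then

$$\ell(t)-\ell(x)\le R(1+d(x,t))^{3/2}-d(x,t)^2/2.$$

This gives existence of a maximizer and uniform tightness. Uniqueness follows from Lemma 2.6 of Kim and Pollard (1990).

The process $(G(t)-G(x))/(1+d(x,t)^2)$ is a centered Gaussian element of the separable Banach space $C_0(\mathbb R)$. It therefore lies in any given ball around zero with positive probability. If that ball is small enough, then $\ell<\ell(x)$ outside $B(x,r)$. Hence $P_{x,1}(\tau\in B(x,r))>0$ for all $x$ and $r$. By (iii) the measures $P_{x,1}$ are equivalent, so each of them charges every open interval. □

*Proof of Lemma 2* Put $\Delta_t:=f_{\vartheta_{n_j}(t)}-f_{\theta_j}$. The variable $t_{n_j}(\hat\theta_{m_j})$ maximizes

$$Z_j(t):=\sum_{i\le m_j}\epsilon_i\Delta_t(X_i)-\frac12\sum_{i\le m_j}\Delta_t(X_i)^2,$$

and the maximum is $\Lambda_{m_j}/2$. Fix $K>|x|$. For $|t|\le K$ and large $j$ we have $|\Delta_t|\le F_j:=f_{\vartheta_{n_j}(-K)}-f_{\vartheta_{n_j}(K)}$. Here $m_jEF_j(X_1)^2$ is bounded, and $\sup F_j\to0$ by (1).

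Consider the class $\{\sqrt{m_j}\,\epsilon\Delta_t(X):|t|\le K\}$. Its envelope $\sqrt{m_j}|\epsilon|F_j(X)$ satisfies the Lindeberg condition, because $\epsilon$ and $X$ are independent. Its bracketing numbers are at most $1+C/\eta^2$, as in Theorem 1. It is $L_2$-equicontinuous by (7), and its covariances converge. By Theorem 19.28 of Van der Vaart (1998), the first sum converges weakly on $[-K,K]$ to $(G(t)-G(x))/\sigma$.

The sum $\sum\Delta_t(X_i)^2$ has mean tending to $d(x,t)^2/\sigma^2$ and variance at most $C\sup F_j^2\to0$. It is monotone on each side of $x_j$ and its limit is continuous. So it converges in probability uniformly on $[-K,K]$.

Thus $Z_j\rightsquigarrow\ell-\ell(x)$ on compact sets. The maximizers are tight by Theorem 1, and the limit has a unique maximizer. The argmax theorem (Van der Vaart and Wellner 1996, Theorem 3.2.2) gives convergence of the maximizers, and by tightness this holds jointly with the maxima. The statement for $D_{m_j}$ follows because $d_{n_j}\to d$ locally uniformly. □

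*Proof of Lemma 3* We pass to the curve $\gamma/\sigma$ with noise level one, so that the radius becomes $R=r/\sigma$. The constants below do not depend on $\sigma$ or $x$. Write $D:=d(x,\tau)$.

(a) Let $(z_k)$ be a maximal $1$-separated set, $r_k:=d(x,z_k)$ and $A_k:=\{d(z_k,\tau)\le1\}$. Under $P_{z_k,1}$ we have

$$M(x)=M(z_k)+r_k^2/2+r_k\xi_k$$

with $\xi_k$ standard normal. On $A_k$ we have $0\le M(z_k)\le S_k:=S_{z_k}(1)$ and $|D-r_k|\le1$. Therefore

$$|2M(x)-D^2|\le2(1+r_k)(1+S_k+|\xi_k|)\quad\text{on }A_k.$$

For $0<\alpha<1/2$ and $R\ge2$ let $E_R:=\{|2M(x)-D^2|\ge\alpha(R^2+D^2)\}$. On $A_k$ we have $R^2+D^2\ge(1+r_k)(R+r_k)/4$. On $E_R\cap A_k$ it follows that $1+S_k+|\xi_k|\ge\alpha(R+r_k)/8$. Since $d\nu_1=e^{M(z_k)}dP_{z_k,1}$, Lemma 1(i) gives

$$\nu_1(E_R\cap A_k)\le e^{-\alpha(R+r_k)/8}Ee^{1+2S_k+|\xi_k|}\le Ce^{-\alpha(R+r_k)/8}.$$

The events $A_k$ cover the sample space. Summing with the help of (6), we get $\nu_1(E_R)\le C_\alpha e^{-\alpha R/8}$.

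Outside $E_R$, the inequality $D\le R$ implies $2M(x)\le(1+2\alpha)R^2$, and $D>R$ implies $2M(x)>(1-2\alpha)R^2$. Since $V(R)=\nu_1(2M(x)\le R^2)$, we obtain

$$V\big(\sqrt{1-2\alpha}\,R\big)-o(1)\le\mu_1(B(x,R))\le V\big(\sqrt{1+2\alpha}\,R\big)+o(1)\quad\text{as }R\to\infty.$$

As $\liminf_{R\to\infty}V(R)\ge1$ and $\alpha$ is arbitrary, (9) follows.

(b) On $\{D\le R\}$ we have $0\le M(x)\le S_x(R)$. Distinguish whether or not $S_x(R)\le\sqrt R$. Since $Ee^{S_x(R)/R}\le C$, we get for $R\le1/2$

$$V(R)\le\mu_1(B(x,R))\le e^{\sqrt R}V(R)+Ce^{-1/(2\sqrt R)}. \tag{21}$$

Choose $K$ with $V(K)\ge1/2$, so that $\mu_1(B(x,K))\ge1/2$. By (6) this ball is covered by $1+4K^2/R^2$ balls of radius $R$, and (21) applies to each of them. Hence $V(R)\ge cR^2$ for some $c>0$ and all small $R$. Now (21) gives $\mu_1(B(x,R))/V(R)\to1$ uniformly as $R\to0$, which implies (9). □

*Proof of Lemma 4* Let $(F_i)$ be a countable set of laws that is dense in the Lévy metric. We consider countably many sequences of functions $e_n$ on $[0,1]$. For each $i$ we take the Lévy distance from $F_i$ to the law of $\Lambda_n$ under the parameter $s$, and likewise for $D_n$. We also take

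$$e_n(s):=\inf_{c>0}\sup_z|P_s(\hat\theta_n-s\le cz)-\Phi(z)|.$$

For each of these sequences and all $k,m\in\mathbb N$, form the set

$$A:=\{s:e_n(s)\le1/k\text{ for all }n\ge m\}.$$

The points of $A$ at which $A$ is porous form a porous set. Let $\mathcal E$ be the union of these countably many sets.

Let $\theta\notin\mathcal E$ satisfy one of the three statements. For each $k$, the point $\theta$ belongs to a set $A_k$ of the corresponding kind, with tolerance $1/k$ and some threshold $m(k)$. In the first two cases the associated $F_i$ is within $1/k$ of $F$.

As $A_k$ is not porous at $\theta$, we have $\sqrt{n_j}\rho(\vartheta_{n_j}(x),A_k)\to0$. By (7) there are $x_{j,k}\to x$ as $j\to\infty$ with $\vartheta_{n_j}(x_{j,k})\in A_k$. For $x=0$ take $x_{j,k}=0$. Choose $k_j\to\infty$ so slowly that $x_j:=x_{j,k_j}\to x$ and eventually $m(k_j)\le\sqrt{n_j}$. This sequence has the required property. □

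*Proof of Lemma 5* (i) For $t>0$,

$$\rho(s,s+t)^2=\int_0^{1-s}(\psi(y)-\psi(y-t))^2p(s+y)\,dy.$$

Compare this with the case $s=\theta$. On the common range of integration, the ratio of the densities tends to one uniformly. By the Lipschitz condition the remaining range contributes $O(|s-\theta|t^2)$. This is $o(v(t))$, because the Cauchy–Schwarz inequality gives $v(t)\ge c\big(\int_{b-t}^b\psi\big)^2\ge c't^2$ for small $t$.

(ii) By (i), (4) and the triangle inequality, as $s,t\downarrow0$,

$$(1-o(1))(v(s)+v(t))\le v(s+t)\le(1+o(1))\big(\sqrt{v(s)}+\sqrt{v(t)}\big)^2.$$

So the monotone functions $v(\delta\,\cdot)/v(\delta)$ are locally bounded, and Helly's theorem gives pointwise limits $w$. These satisfy $w(1)=1$, and $w$ is superadditive with $\sqrt w$ subadditive. In particular $k^{-2}\le w(1/k)\le k^{-1}$. Hence $w$ is continuous, strictly increasing and unbounded, and the convergence is locally uniform. Replacing $\delta$ by $a\delta$ produces $w_a$.

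(iii) Let $w$ be the limit along a sequence $\delta^{(j)}$, and put $n_j:=\lceil1/v(\delta^{(j)})\rceil$. Then $v(\delta_{n_j})/v(\delta^{(j)})\to1$. As $w$ is strictly increasing, $\delta_{n_j}/\delta^{(j)}\to1$. With (i) we get, locally uniformly,

$$n_j\rho(\theta+\delta_{n_j}u,\theta+\delta_{n_j}u')^2\to w(u-u'),\qquad t_{n_j}(\theta+\delta_{n_j}u)\to\operatorname{sgn}(u)\sqrt{w(u)}.$$

The second limit is an increasing homeomorphism, so the inverse maps converge too. This gives the tangent and its parametrization. The last assertion follows from Lemma 2. □

*Proof of Lemma 6* By Lemma 1(i) there is a $K$ such that the symmetric set

$$\mathcal B:=\big\{\beta\in C(\mathbb R):|\beta(u)|\le K(1+\sqrt{w(u)})^{3/2}\text{ for all }u\big\}$$

contains $G$ with probability at least $1/2$. For a vector $k$ put $z_k(u):=\langle k,\gamma(u)\rangle-w(u)/2$. Comparison with the value at zero shows that, for $\beta\in\mathcal B$, every maximizer $u$ of $z_k+\sigma\beta$ or of $z_k+\sigma'\beta$ satisfies

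$$\sqrt{w(u)}\le3\|k\|+C. \tag{22}$$

Put $R:=\sqrt{2J_\sigma(t)}$. By symmetry $P_{t,\sigma}(\tau\ge t)\ge1/2$. So (8) gives $P_{0,\sigma}(\tau\ge t)\ge\Phi(-\sqrt{w(t)}/\sigma)$, and $R^2\le2w(t)$ for large $t$.

By the isoperimetric inequality of Borell (1975), $\sigma G$ has the form $\langle k,\gamma(\cdot)\rangle+\sigma\beta$ with $\|k\|\le R$ and $\beta\in\mathcal B$, except on an event of probability at most

$$1-\Phi(R/\sigma)<e^{-R^2/(2\sigma^2)}=P_{0,\sigma}(\tau\ge t).$$

Hence there are such $k$ and $\beta$ for which $z_k+\sigma\beta$ has a maximizer $u^*\ge t$. By (22), $\sqrt{w(t)}\le4R$ for large $t$. Define

$$k':=k+\tfrac\eta{10}\big(\gamma(t)-\gamma((1-\eta)t)\big),\qquad\text{so that }\|k'\|\le(1+2\eta/5)R.$$

Let $\beta'\in\mathcal B$, and suppose that $z_{k'}+\sigma'\beta'$ has a maximizer $u'<(1-\eta)t$. By (22), $w(u^*)$ and $w(u')$ are at most $Cw(t)$. Since the increments of $\gamma$ have nonnegative inner products,

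$$(z_{k'}+\sigma'\beta')(u^*)-(z_{k'}+\sigma'\beta')(u')\ge\tfrac\eta{10}w(\eta t)-Cw(t)^{3/4}.$$

Subadditivity of $\sqrt w$ gives $w(\eta t)\ge\eta^2w(t)/4$. The right side is therefore positive for large $t$, a contradiction.

By the Cameron–Martin formula and the symmetry of $\mathcal B$ we conclude that

$$P_{0,\sigma'}(\tau\ge(1-\eta)t)\ge P\big(\sigma'G\in\langle k',\gamma(\cdot)\rangle+\sigma'\mathcal B\big)\ge\tfrac12e^{-\|k'\|^2/(2\sigma'^2)}.$$

Thus $J_{\sigma'}((1-\eta)t)\le(1+2\eta/5)^2J_\sigma(t)+\sigma'^2\ln2$. The lemma follows, because $(1+2\eta/5)^2<1+\eta$ and $J_\sigma(t)\to\infty$. □

*Proof of Lemma 7* By concavity, $\phi(y)=\phi(0+)+\int\min\{y,s\}\,\pi(ds)$ for $y>0$, with a measure $\pi$ on $(0,\infty)$. The Laplace transform of $\phi$ is $L(z)/z^2$, where

$$L(z):=\phi(0+)z+\int(1-e^{-zs})\,\pi(ds).$$

The function $L$ is continuous for $\operatorname{Re}z\ge0$. For $\operatorname{Re}z>0$ it is holomorphic and has positive real part. By Plancherel's theorem,

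$$\int(1-\cos u\xi)\,|L(i\xi)|^2\xi^{-4}\,d\xi$$

is a positive multiple of $u^{2q+1}$. Uniqueness in the Lévy–Khinchin formula gives $|L(i\xi)|=c'|\xi|^{1-q}$ for some $c'>0$.

Hence $\Psi(z):=\log L(z)-\log(c'z^{1-q})$ is holomorphic in the right half-plane and has bounded imaginary part. It extends continuously to the imaginary axis without the origin, where its real part vanishes. By Schwarz reflection it extends to $\mathbb C\setminus\{0\}$, still with bounded imaginary part. Then $e^{i\Psi}$ is bounded, so it is constant by the theorems of Riemann and Liouville. Therefore $L(z)=c'z^{1-q}$, and $\phi(y)=c'y^q/\Gamma(q+1)$. □
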